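\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\fs}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\title{Learning and Acting without Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive agent can be built from a class of experts by forming the Bayesian mixture of their interaction streams and sampling actions from it. This na\"{\i}ve agent takes its own actions as evidence and can lock on to the wrong expert, so it has been set aside in favor of rules that treat actions as causal interventions. This paper shows that the failure depends on the geometry of the class. Consider episodic environments and experts whose action probabilities are bounded away from zero. Under every prior of full support, the na\"{\i}ve agent converges almost surely if the class of joint laws is convex. It also converges if the experts maximize free energy and the unknown feedback law ranges over a convex set. Every other class, finite or uncountable, can be enlarged so that the na\"{\i}ve agent converges to the true expert, by a construction that does not know which symbols are actions. The cost of ignoring causality is then determined for regular classes. If observations carry a fraction $\gamma<1/2$ of the Fisher information, the relative entropy to the expert decays as $t^{-2\gamma+o(1)}$, and this exponent is sharp. An agent that remembers only the latest fraction $\gamma$ of its experience attains $O(\log t/t)$.
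\end{abstract}

\section{Introduction}

Suppose that a designer has one expert for each environment in a class, but does not know which environment will be met. If the task were only to predict the interactions of the right expert, the Bayesian mixture over the class would solve it. It is tempting to let the same mixture act, by drawing each action from the predicted distribution and conditioning on the result. This is also what happens when an ideal sequence model is trained on demonstrations and then connected to an environment.

\citet{OB10} called this agent \emph{na\"{\i}ve} and identified its defect. An expert's action is evidence about the environment, whereas an action drawn by the agent is not. They removed this evidence by treating actions as interventions, which yields the Bayesian control rule. Later work showed that the na\"{\i}ve agent can persist with a wrong expert although the observations contradict it \citep{Ortega21,Swamy22}. The published remedies query the expert, interact with the environment during training, or separate each demonstration into a policy and a transition model \citep{Ortega21,Swamy22,Vuorio24}. These results leave a basic question open. Does an agent need the distinction between actions and observations in order to learn the right behavior, and what does it lose without it?

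This paper answers the question for episodic interaction with stochastic experts. The distinction is not needed for convergence. The unmodified na\"{\i}ve agent converges on all convex classes (Theorem~\ref{thm:convex}) and on classes of free-energy experts (Theorem~\ref{thm:free}). This holds however much the evidence from actions outweighs the evidence from observations. An arbitrary class can be made convex without introducing false solutions, by mixing \emph{pairs} of episodes (Theorem~\ref{thm:pairs}). What the agent loses is speed. One number, the share of the Fisher information that comes from observations, gives the exponent of convergence, and forgetting old episodes restores the parametric rate up to a logarithm (Theorem~\ref{thm:rate}).

Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:agents} defines the agents. Section~\ref{sec:conv} states the results on convergence and its rate. Section~\ref{sec:examples} applies them to bandits and to environments with unknown dynamics. Section~\ref{sec:discussion} discusses limitations and earlier work, and Section~\ref{sec:conclusions} draws conclusions.

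\section{Preliminaries}\label{sec:prelim}

Agent and environment interact in episodes of fixed length. Within an episode both may depend on the past in any way. The theorems are proved in Appendix~\ref{app}.

\paragraph{Notation.} Logarithms are natural and $\KL{\cdot}{\cdot}$ is the relative entropy. Distributions on a finite set are regarded as vectors. Constants in $O(\cdot)$ may depend on the class, the prior and the true environment. In almost sure statements they may also depend on the realization.

\paragraph{Interactions.} The sets $\fs A$ of actions and $\fs O$ of observations are finite. An \emph{episode} is a string $\tau=a_1o_1\ldots a_Ho_H$, and $h_i$ denotes the part of $\tau$ that precedes $a_i$. Strings of this form are called \emph{histories}. A \emph{law} is a probability distribution $G$ over episodes. The probabilities it gives to prefixes are written $G(h)$, $G(ha)$ and $G(hao)$. Fix $\eta>0$. A law is \emph{soft} if $G(ha)\ge\eta\,G(h)$ for all $h$ and $a$. The soft laws form a compact convex set.

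\paragraph{Interaction system.} The true environment $Q$ is given by conditional probabilities $Q(o|ha)$, and it restarts after each episode. Put $Q(\tau):=\prod_iQ(o_i|h_ia_i)$. The episodes in $\fs S:=\{\tau:Q(\tau)>0\}$, and their prefixes, are called \emph{possible}. If a law $G$ is positive on $\fs S$, then using $G$ to choose actions in $Q$ generates the law
\[
 G^Q(\tau):=Q(\tau)\prod_{i=1}^HG(a_i|h_i),\qquad\tau\in\fs S .
\]
The map $G\mapsto G^Q$ is continuous at every such $G$. The \emph{residuals} of a law are the linear functions
\[
 \Delta_{hao}(G):=G(hao)-G(ha)\,Q(o|ha).
\]
A law is \emph{realizable} if all its residuals vanish, that is, if some policy generates it in $Q$. Let $\fs X$ be the compact convex set of soft realizable laws. Each $X\in\fs X$ satisfies $X^Q=X$ and $\eta^HQ(\tau)\le X(\tau)\le Q(\tau)$.

\paragraph{Adaptive control problem.} An \emph{operation mode} is an expert together with the environment for which it was designed. It is identified with the law that the two generate. A \emph{class} $\fs K$ is a compact set of soft laws, and a \emph{prior} $w$ is a probability measure whose support is $\fs K$. Throughout, it is assumed that
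\[
 \fs R:=\fs K\cap\fs X\neq\emptyset .
\]
The members of $\fs R$ are the modes whose environment agrees with $Q$ after every possible history. When there is just one, it is called the \emph{true mode} and written $G_*$. The task is to approach $\fs R$ without knowing $Q$.

\section{Adaptive Systems}\label{sec:agents}

\subsection{The na\"{\i}ve agent}

After $t$ episodes the agent remembers the last $n_t\le t$ of them. The sequence $n_t$ is deterministic and satisfies $n_t/\log t\to\infty$. The posterior and the predictive law are
\begin{equation}\label{eq:agent}
 w_t(dG)\propto w(dG)\prod_{s=t-n_t+1}^tG(\tau_s),\qquad B_t:=\int G\,w_t(dG).
\end{equation}
During the next episode, the action after history $h$ is drawn from $B_t(\cdot|h)$. The law $B_t$ is soft. It is positive on $\fs S$ because $w$ charges every neighborhood of $\fs R$. Given the past, episode $t+1$ therefore has the law
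\[
 X_{t+1}:=B_t^Q\in\fs X .
\]
With \emph{full memory}, $n_t=t$, this is exactly the na\"{\i}ve agent of \citet[Section~3.1]{OB10} for episodic modes. Their Bayesian control rule deletes the action probabilities from the likelihood. Here they are kept.

The agent is said to \emph{converge} if
\[
 \dist(B_t,\fs R)\to0\qquad\text{and}\qquad X_{t+1}-B_t\to0 .
\]
Its predictions of observations then become correct after every possible history. If $\fs R=\{G_*\}$, its action probabilities tend to those of the true expert as well.

\subsection{Interleaving}

Let $P$ be any probability measure on soft laws, with support $\fs M$. Write $G\otimes G$ for the law of two independent episodes of the mode $G$, and regard such a pair as one episode of length $2H$. Draw $G_1,G_2,\ldots$ from $P$ and $U_1,U_2,\ldots$ uniformly from $[0,1]$, all independently. The \emph{interleaved prior} is the distribution of
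\begin{equation}\label{eq:interleave}
 J=\sum_{j\ge1}\Bigl(U_j\prod_{i<j}(1-U_i)\Bigr)\,G_j\otimes G_j .
\end{equation}
The mixing measure is a Dirichlet process \citep{Sethuraman94}, so the resulting sequence model has a simple description \citep{BM73}. A stream is assembled from long demonstrations, two unused episodes at a time. With probability $1/(t+1)$, pair number $t+1$ comes from a new demonstration. Otherwise it comes from the same demonstration as a uniformly chosen earlier pair.

\subsection{Summary}

Both constructions use only the joint laws of the symbols. Neither uses a reward, a causal model, or the division of the symbols into actions and observations.

\begin{center}
\fbox{\parbox{0.86\textwidth}{\textbf{Na\"{\i}ve control rule.} Predict the next symbol with the Bayesian mixture, conditioned on every remembered symbol. When it is the agent's turn, issue a sample from this prediction.}}
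\end{center}

\section{Convergence}\label{sec:conv}

\subsection{Two projections}

Suppose that the remembered episodes are distributed, on average, as $X\in\fs X$. In general $X\notin\fs K$, because $X$ combines the true environment with a policy that no expert uses there. The posterior concentrates on
\[
 M(X):=\arg\min_{G\in\fs K}\KL XG ,
\]
and the agent then generates $G^Q$ for some $G\in\conv M(X)$. Its behavior thus alternates between a projection onto the class and a projection onto the realizable laws. The next two theorems give conditions under which each round reduces a relative entropy to $\fs R$. The relative entropy is taken in opposite directions in the two cases.

\subsection{Convexity}

\begin{theorem}\label{thm:convex}
If $\fs K$ is convex, then the na\"{\i}ve agent converges almost surely.
\end{theorem}

The experts need not be optimal for any utility, and nothing is assumed about the dynamics. The key inequality holds for $X\in\fs X$, $G\in M(X)$ and $R\in\fs R$:
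\begin{equation}\label{eq:forward}
 \KL R{G^Q}\le\KL RX-\E_R\sum_{i=1}^H\KL{Q(\cdot|h_ia_i)}{G(\cdot|h_ia_i)} .
\end{equation}
Whenever the fitted law predicts observations wrongly, its policy is closer to the true expert than the remembered behavior was.

\subsection{Free energy}

The second condition concerns experts that trade utility against entropy \citep{Ziebart10,OB13}. Their joint laws do not usually form a convex set.

Let each observation be a pair $o_i=(s_i,f_i)$ of a state and a feedback symbol, and put $y_i:=a_1s_1\ldots a_is_i$. Given the past, $s_i$ is drawn from a kernel $p(\cdot|y_{i-1}a_i)$ that is common to all modes. Then $f_i$ is drawn from a kernel $q(\cdot|y_i)$. This kernel is unknown and lies in a compact convex set $\fs Q$, which contains the true kernel $q_*$. Fix a real utility $u(y,f)$ and an inverse temperature $\beta>0$, and let $u_q(y):=\sum_fq(f|y)u(y,f)$. The \emph{free-energy expert} for $q$ is defined by $V_q(y_H):=0$ and
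\begin{gather*}
 W_q(ya):=\sum_sp(s|ya)\bigl(u_q(yas)+V_q(yas)\bigr),\qquad
 V_q(y):=\frac1\beta\log\sum_ae^{\beta W_q(ya)},\\
 \pi_q(a|y):=e^{\beta(W_q(ya)-V_q(y))}.
\end{gather*}
Let $G_q$ be the law generated by $\pi_q$, $p$ and $q$. These laws are soft for a common $\eta>0$. The true mode $G_*=G_{q_*}$ maximizes the free energy
\[
 F(X):=\E_X\sum_iu(y_i,f_i)+\frac1\beta\Ent(X),\qquad
 \Ent(X):=-\E_X\sum_i\log X(a_i|h_i),
\]
over $X\in\fs X$.

\begin{theorem}\label{thm:free}
Let $\fs K=\{G_q:q\in\fs Q\}$. For every $X\in\fs X$ and $G\in\conv M(X)$,
\[
 F(G^Q)\ge F(X)+\frac1\beta\min_{G'\in\fs K}\KL X{G'} .
\]
For every $\beta>0$ and every prior with full support on $\fs Q$, the na\"{\i}ve agent converges to $G_*$ almost surely.
\end{theorem}

Conditioning on its own actions thus makes the agent perform policy improvement. The less its past resembles a demonstration, the larger the guaranteed gain.

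\subsection{Universality}

Theorem~\ref{thm:convex} suggests replacing an arbitrary class by its convex hull. However, a mixture of wrong modes can be realizable, because their residuals can cancel. Pairs of episodes rule this out.

\begin{theorem}\label{thm:pairs}
Let $P$ be any probability measure on soft laws whose support $\fs M$ contains a realizable law. Under the interleaved prior, the na\"{\i}ve agent converges almost surely, and the set $\fs R$ that it approaches is
\[
 \conv\{G\otimes G:G\in\fs M\text{ is realizable}\}.
\]
In particular, if $G_*$ is the only realizable law in $\fs M$, then $B_t$ and $X_t$ tend to $G_*\otimes G_*$.
\end{theorem}

The prior does not depend on $Q$, so one agent serves every environment of the class.

\subsection{Rate}\label{sec:rate}

Fix $G_*\in\fs R$ and assume that every law in $\fs K$ is supported on $\fs S$. Identify each law $G$ on $\fs S$ with $g=G/G_*-1$. This is an element of the space $\fs H$ of functions on $\fs S$ with mean zero under $G_*$, equipped with the inner product of $L^2(G_*)$. With expectations under $G_*$, put
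\[
 g^a:=\sum_i\bigl(\E[g|h_ia_i]-\E[g|h_i]\bigr),\qquad
 g^o:=\sum_i\bigl(\E[g|h_ia_io_i]-\E[g|h_ia_i]\bigr).
\]
These are sums of martingale increments. Hence $g\mapsto g^a$ and $g\mapsto g^o$ are complementary orthogonal projections. For possible $hao$ one has
\begin{equation}\label{eq:residual}
 \Delta_{hao}(G)=G_*(hao)\bigl(\E[g|hao]-\E[g|ha]\bigr),
\end{equation}
and the other residuals vanish. So $G$ is realizable if and only if $g^o=0$.

The class and its prior are called \emph{regular} at $G_*$ if two conditions hold.
\begin{itemize}
\item[(R1)] There are $c_0,d>0$ such that each ball of radius $r\le1$, centered at a point of $\fs K$ near $G_*$, has prior mass at least $c_0r^d$.
\item[(R2)] There is a closed convex set $\fs C\subset\fs H$ containing $0$ such that, near $0$, $\dist(g,\fs C)=O(\|g\|^2)$ for $g\in\fs K$ and $\dist(c,\fs K)=O(\|c\|^2)$ for $c\in\fs C$.
\end{itemize}
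For a convex class one can take $\fs C=\fs K$, and for a polytope the cone that it generates. For a class that is a $C^2$ submanifold near $G_*$ one can take the tangent space. Define the \emph{observed share} of the information as
\[
 \gamma:=\inf_{c\in\fs C\setminus\{0\}}\frac{\|c^o\|^2}{\|c\|^2},
\]
with $\gamma:=1$ if $\fs C=\{0\}$. For a smooth family, let $I_a$ and $I_o$ be the Fisher information matrices of the actions and of the observations. Then $\gamma$ is the smallest eigenvalue of $(I_a+I_o)^{-1}I_o$.

\begin{theorem}\label{thm:rate}
Assume regularity at $G_*$ and $\gamma>0$. Statements (a) and (b) hold almost surely on the event $X_t\to G_*$.
\begin{itemize}
\item[(a)] With full memory, $\KL{X_t}{G_*}=O(t^{-2\alpha})$ for every $0<\alpha<\min\{\gamma,1/2\}$.
\item[(b)] Let $n_t=\lceil\rho t\rceil$, where $0<\rho\le1$ and $\sqrt{1-\rho}>1-2\gamma$. Then $\KL{X_t}{G_*}=O(\log t/t)$. This covers every $\rho\le\gamma$, and it covers full memory when $\gamma>1/2$.
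\item[(c)] Suppose that $\fs C$ is a cone, $\gamma<1/2$ and the memory is full. Then for every $\alpha>\gamma$ there is positive probability that $X_t\to G_*$ and $\KL{X_t}{G_*}\ge t^{-2\alpha}$ for all large $t$.
\end{itemize}
\end{theorem}

Interleaving preserves the hypotheses needed for (a) and (b).

\begin{corollary}\label{cor}
In Theorem~\ref{thm:pairs}, let $G_*$ be the only realizable mode and let all modes be supported on $\fs S$. Suppose that $P$ satisfies the bound in (R1) at every point of $\fs M$. Suppose also that, near $G_*$, the set $\fs M$ is a single point or a $C^2$ submanifold with positive observed share. Then for all sufficiently small $\rho>0$, the interleaved agent with $n_t=\lceil\rho t\rceil$ satisfies
\[
 \sum_{t\le T}\KL{X_t}{G_*\otimes G_*}=O(\log^2T)\qquad\text{almost surely.}
\]
\end{corollary}

\subsection{Summary}

Convergence and speed have different sources. Convexity, of the joint laws or of the feedback laws behind free-energy experts, guarantees convergence. The weight of the evidence from actions then affects only the speed. It slows the agent by a power of $t$ once actions carry more than half of the information in some direction, and forgetting removes this loss.

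\section{Examples}\label{sec:examples}

\subsection{Bandit problems}

Take $H=1$ and a two-armed Bernoulli bandit whose biases $(\theta_1,\theta_2)$ have the uniform prior on $[0,1]^2$. Let the true biases be $(\frac14,\frac34)$ and the memory be full. The outcome depends on how the experts randomize.

\paragraph{Free-energy experts.} Let the expert pull lever $a$ with probability $\pi_a\propto e^{\beta\theta_a}$. The agent converges by Theorem~\ref{thm:free}. With $\sigma_a^2=\theta_a(1-\theta_a)$, the information matrices are
\[
 I_o=\begin{pmatrix}\pi_1/\sigma_1^2&0\\0&\pi_2/\sigma_2^2\end{pmatrix},\qquad
 I_a=\beta^2\pi_1\pi_2\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
\]
so that
\[
 \gamma=\frac1{1+\beta^2(\pi_2\sigma_1^2+\pi_1\sigma_2^2)}=\frac{16}{16+3\beta^2}.
\]
For $\beta=10$, the sharp exponent in Theorem~\ref{thm:rate} is $2\gamma\approx0.1$. Over any practical number of trials, such slow learning is hard to tell from a permanent delusion. Keeping only the latest $5\%$ of the trials gives the rate $\log t/t$.

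\paragraph{Greedy experts with noise.} Now let the expert pull the better lever with probability $1-\varepsilon$, where $0<\varepsilon\le\frac14$. Let $X\in\fs X$ pull the wrong lever~1 with probability $1-\varepsilon$. The class contains the law with biases $(\frac14,\frac14)$ that favors lever~1, and for it $\KL XG=\frac\varepsilon2\log3$. Every law that favors lever~2 has
\[
 \KL XG\ge(1-2\varepsilon)\log\frac{1-\varepsilon}\varepsilon\ge\tfrac12\log3 .
\]
By Lemma~\ref{lem:berk}, there are $K,k>0$ such that $X_{t+1}\ge(1-Ke^{-kt})X$ whenever the empirical law lies in a certain neighborhood of $X$. For large $t_0$, independent draws from $X$ keep it there at all $t\ge t_0$ with positive probability. On these sequences, the agent gives each prefix at least a fixed multiple of its probability under independent draws. So with positive probability $X_t\to X$, and the agent favors the wrong lever forever. A convex class of environments is therefore not sufficient by itself.

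\paragraph{The five-armed example.} \citet{Ortega21} illustrate delusions with five modes. In mode $j$, the expert pulls lever $j$ with probability $0.6$ and each other lever with probability $0.1$. Lever $j$ has bias $\frac34$ and the others have bias $\frac14$. Put the uniform prior on the convex hull of these five laws, and let mode~1 be true. A mixture of the wrong modes with weights $\lambda_j$ has
\[
 \|g^o\|^2=\tfrac1{45}+\tfrac{24}5v,\qquad\|g^a\|^2=\tfrac5{12}+\tfrac52v,\qquad v:=\textstyle\sum_j\lambda_j^2\in[\tfrac14,1].
\]
Hence only the true mode is realizable, and $\gamma=88/163>1/2$. By Theorems~\ref{thm:convex} and~\ref{thm:rate}, the agent converges at the rate $\log t/t$ with neither pairs nor forgetting.

\subsection{Unknown dynamics}

Fix a cost $\kappa(\tau)>0$. In each environment, let the expert choose actions with probability inversely proportional to the expected cost that follows from them. Backward induction defines this expert uniquely. A law $G$ is generated by such an expert in its own environment if and only if, for every $h$, the sum
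\[
 \sum_{\tau\text{ extending }ha}G(\tau)\,\kappa(\tau)
\]
does not depend on $a$. These conditions are linear. So the class obtained from \emph{all} history-dependent environments is a polytope of soft laws, with $\eta=\min\kappa/(|\fs A|\max\kappa)$. Each environment has exactly one realizable law in it. By Theorem~\ref{thm:convex}, the unmodified na\"{\i}ve agent, with Dirichlet priors on the transitions, learns the right expert in every environment.

For finite-horizon Markov decision problems with unknown transitions and entropy-regularized optimal experts, the class need not be convex. The expert's law is still a continuous function of the model, and it is determined by the reachable transitions and rewards. So there is one realizable mode, and Theorem~\ref{thm:pairs} gives convergence to it for every model in the support of the prior.

\section{Discussion}\label{sec:discussion}

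An action drawn by the agent supports, on average, the hypothesis that the agent already holds. This support is of second order in the distance to a competing hypothesis, whereas a wrong prediction gives evidence of first order. In a discrete class the nearest competitor is far away, and the second-order term can win. In a convex class there are arbitrarily close competitors in the direction of the truth. The agent's own actions then slow the movement of its belief but cannot stop it.

\subsection{Critical issues}

\begin{itemize}
\item \emph{Stochastic experts.} Softness cannot be dropped from Theorem~\ref{thm:convex}. Take $H=1$ and two experts that each use only their own action, in environments where all observations are possible. Under the uniform prior on the segment between their laws, the actions follow P\'olya's urn whatever is observed.
\item \emph{Episodes and constants.} The results concern exact Bayesian prediction, finite alphabets and an environment that restarts. The rates are asymptotic, and their constants may be exponential in $H$. A suitable $\rho$ requires a lower bound on $\gamma$.
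\item \emph{Unknown transitions.} Theorem~\ref{thm:free} assumes a common state kernel. For free-energy experts with unknown transitions, convergence is proved here under the interleaved prior. Whether it holds under the original prior is left open.
\item \emph{The value of interventions.} The na\"{\i}ve posterior still misstates what is known at any finite time. When a causal model is available, there is no reason to count actions as evidence. The results concern the case where only a joint sequence model is available.
\end{itemize}

\subsection{Relation to existing approaches}

\begin{itemize}
\item \emph{Causal control rules.} \citet{OB10} prove convergence of the Bayesian control rule for finite classes under boundedness and consistency assumptions. \citet{Leike16} prove asymptotic optimality of a variant for countable classes. Both allow non-episodic environments, and both discard the likelihood of the actions.
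\item \emph{Delusions and confounded imitation.} \citet{Ortega21} ask whether a sequence model can imitate by conditioning on its own actions. They show that it can fail, and train the causal predictor by querying the expert. \citet{Swamy22} observe a transition between success and failure in a bandit with finitely many modes, and prove guarantees for on-policy training. \citet{Vuorio24} show that the interventional policy can be identified from recurrent demonstrations, by estimating policy and dynamics separately. They expect large delusions when most evidence comes from the policy. Theorems~\ref{thm:convex}--\ref{thm:rate} show that on the classes considered here this affects only the rate. \citet{Lampinen23} study passive learning from experts that themselves experiment, whereas the experts here know their environment.
\item \emph{Misspecified Bayesian learning.} Lemma~\ref{lem:berk} is a uniform version of the theorem of \citet{Berk66}. \citet{EPY21} study such posteriors when the data depend on the learner's actions. The limit-point argument in Lemma~\ref{lem:descent} is of the kind used by \citet{MR91}. The benefit of convexity under misspecification is known in passive prediction \citep{GvO17}.
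\item \emph{Information projections.} The optimality condition behind \eqref{eq:forward} is standard for mixture families \citep{Li99}. The inequality in the proof of Theorem~\ref{thm:free} parallels the one for log-convex families \citep{CM03}. Alternating projections in relative entropy go back to \citet{CT84}. The new step is to recognize acting as the second projection.
\item \emph{Pairs.} \citet{Johnson24} use pairs of expert responses to measure what a model does not know, including hidden confounders. \citet{VS19} identify mixtures from grouped samples. Theorem~\ref{thm:pairs} uses the same access to second moments.
\item \emph{Rates.} The factor $1-\gamma$ is analogous to the fraction of missing information that governs the EM algorithm \citep{DLR77}. The threshold $1/2$ is familiar from urn models \citep{Freedman65}. \citet{Bertrand24} give a related local analysis of models that are retrained on their own samples.
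\end{itemize}

\section{Conclusions}\label{sec:conclusions}

For episodic environments and stochastic experts, ordinary conditioning suffices to construct an adaptive agent that is universal for a given class. The na\"{\i}ve agent converges as it stands on convex classes and on free-energy experts with a convex class of feedback laws. On every other class it converges once pairs of episodes are interleaved. For smooth and polyhedral classes, the cost of counting actions as evidence is a change of the error exponent from the parametric value $1$ to $\min\{1,2\gamma\}$. Forgetting recovers the parametric value.

\appendix
\section{Proofs}\label{app}

\subsection{Two lemmas}

\begin{lemma}\label{lem:berk}
Let $X\in\fs X$ and $\delta>0$. There are $K,k>0$ and a neighborhood of $X$ with the following property. If $n$ possible episodes have their empirical law in this neighborhood, then the posterior given these episodes puts mass at most $Ke^{-kn}$ on
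\[
 \bigl\{G\in\fs K:\KL XG\ge\min_{G'\in\fs K}\KL X{G'}+3\delta\bigr\}.
\]
\end{lemma}

\begin{proof}
For a law $Y$ on $\fs S$, let $\ell_Y(G):=\sum_{\tau\in\fs S}Y(\tau)\log G(\tau)\le0$. The maximum $m$ of $\ell_X$ on $\fs K$ is finite because $\fs R\ne\emptyset$. The set in the lemma is $\{\ell_X\le m-3\delta\}$. The set $\fs U:=\{\ell_X>m-\delta\}$ is nonempty and open in $\fs K$, so $w(\fs U)>0$.

Suppose that the empirical law $Y$ satisfies $(1-r)X\le Y\le(1+r)X$. Then $(1+r)\ell_X\le\ell_Y\le(1-r)\ell_X$. For $G'\in\fs U$ and $\ell_X(G)\le m-3\delta$, this gives
\[
 \ell_Y(G')-\ell_Y(G)\ge(1+r)(m-\delta)-(1-r)(m-3\delta)\ge\delta
\]
if $r$ is small enough. The posterior is proportional to $e^{n\ell_Y}dw$, so the mass in question is at most $e^{-n\delta}/w(\fs U)$.
\end{proof}

\begin{lemma}\label{lem:descent}
Let $\Phi\ge0$ be a continuous convex function on $\fs X$ whose zero set is $\fs R$. Suppose that $\Phi(G^Q)\le\Phi(X)$ for all $X\in\fs X$ and $G\in\conv M(X)$, with equality only if $\Phi(G^Q)=0$. Then the na\"{\i}ve agent converges almost surely.
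\end{lemma}

\begin{proof}
Let $Y_t$ be the empirical law of the remembered episodes, and let $\bar X_t\in\fs X$ be the average of $X_s$ over $t-n_t<s\le t$. Each coordinate of $n_t(Y_t-\bar X_t)$ is a sum of $n_t$ martingale differences bounded by one. By Azuma's inequality and the Borel--Cantelli lemma,
\begin{equation}\label{eq:azuma}
 Y_t-\bar X_t=O\bigl(\sqrt{\log t/n_t}\bigr)\to0\qquad\text{almost surely.}
\end{equation}
Fix a realization for which this holds. Let $(X,G)$ be the limit of $(\bar X_t,B_t)$ along a subsequence. By Lemma~\ref{lem:berk} and compactness, the posterior mass of every neighborhood of the compact set $M(X)$ tends to one along this subsequence. Hence $G\in\conv M(X)$. In particular $G$ is positive on $\fs S$, so $X_{t+1}\to G^Q$ along the subsequence.

Put $L:=\limsup_t\Phi(X_t)$. Since $\Phi$ is bounded and convex and $n_t\to\infty$, one has $\limsup_t\Phi(\bar X_t)\le L$. Choose the subsequence so that also $\Phi(X_{t+1})\to L$. Then
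\[
 L=\Phi(G^Q)\le\Phi(X)\le L,
\]
and the condition for equality gives $L=0$.

Consequently every limit point $(X,G)$ has $X\in\fs R\subset\fs K$. Then $M(X)=\{X\}$, and so $G=G^Q=X$. This proves convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

\begin{proof}
The set $\fs R$ is compact and convex, and the relative entropy is continuous and jointly convex on $\fs X\times\fs X$. So $\Phi(X):=\min_{R\in\fs R}\KL RX$ is continuous and convex, and its zero set is $\fs R$.

Let $X\in\fs X$. The set $M(X)$ is convex, so it suffices to consider $G\in M(X)$. For $R\in\fs R$, the segment from $G$ to $R$ lies in $\fs K$. The derivative of $\KL X\cdot$ at $G$ along this segment is therefore nonnegative. This says that
\[
 \sum_{\tau\in\fs S}\frac{X(\tau)R(\tau)}{G(\tau)}\le1 .
\]
Read the sum as an expectation under $R$. Jensen's inequality gives $\E_R\log(X/G)\le0$, that is, $\KL RG\le\KL RX$. Since $R$ is realizable, separating action and observation factors gives
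\begin{equation}\label{eq:chain}
 \KL RG=\KL R{G^Q}+\E_R\sum_i\KL{Q(\cdot|h_ia_i)}{G(\cdot|h_ia_i)} .
\end{equation}
This proves \eqref{eq:forward}.

Take $R$ to attain $\Phi(X)$. Then \eqref{eq:forward} gives $\Phi(G^Q)\le\Phi(X)$. If equality holds, the last term in \eqref{eq:chain} vanishes. Because $R$ is positive on $\fs S$, this means that $G(\cdot|ha)=Q(\cdot|ha)$ for every possible $ha$. Hence $G^Q=G\in\fs R$ and $\Phi(G^Q)=0$. Lemma~\ref{lem:descent} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

\begin{proof}
Write $V_q$ for the value of the empty history, and put $[X,q]:=\E_X\sum_iu_q(y_i)$. This expression is bilinear. Let $X_q\in\fs X$ be the law generated by $\pi_q$ in the true environment.

Under any $X\in\fs X$, the state $s_i$ has conditional law $p(\cdot|y_{i-1}a_i)$. The definition of $\pi_q$ therefore gives the telescoping sum
\[
 \E_X\sum_i\log\pi_q(a_i|y_{i-1})
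 =\beta\,\E_X\sum_i\bigl(u_q(y_i)+V_q(y_i)-V_q(y_{i-1})\bigr)
 =\beta\bigl([X,q]-V_q\bigr).
\]
It follows that
\begin{align}
 \KL X{X_q}&=\beta V_q-\beta[X,q]-\Ent(X),\label{eq:gibbs}\\
 \KL X{G_q}&=\KL X{X_q}+\E_X\sum_i\KL{q_*(\cdot|y_i)}{q(\cdot|y_i)} .\label{eq:split}
\end{align}
By \eqref{eq:gibbs}, $V_q$ is the maximum of $[X,q]+\Ent(X)/\beta$ over $\fs X$, and $X_q$ is the only maximizer. So $V_q$ is convex in $q$. By the envelope theorem, its derivative in the direction $q'-q$ is $[X_q,q'-q]$.

Put $\Phi(X):=\KL X{G_*}=\beta(V_{q_*}-F(X))$. This function is continuous and convex on $\fs X$. If $G_q$ is realizable, then $q=q_*$ at every possible $y$, and the recursion gives $G_q=G_*$. Thus $\fs R=\{G_*\}$ is the zero set of $\Phi$.

Fix $X\in\fs X$. Both terms on the right of \eqref{eq:split} are convex in $q$. If $q$ and $q'$ both minimize their sum, then each term is affine on the segment between them. For the first term this forces $X_q=X_{q'}$, because the maximizer at the midpoint is then a maximizer at both ends. For the second term, strict convexity of $-\log$ forces $q(f|y)=q'(f|y)$ whenever $y$ is possible and $q_*(f|y)>0$. So all laws in $M(X)$ agree on possible prefixes. Hence $G^Q=X_q$ for every $G\in\conv M(X)$, where $q$ is any minimizer.

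The derivative of \eqref{eq:split} at a minimizer $q$, in the feasible direction $q_*-q$, is nonnegative:
\[
 \beta\,[X_q-X,\,q_*-q]\ge\chi,\qquad
 \chi:=\E_X\sum_i\Bigl(\sum_{f:\,q_*(f|y_i)>0}\frac{q_*(f|y_i)^2}{q(f|y_i)}-1\Bigr).
\]
Apply \eqref{eq:gibbs} to the laws $X$ and $X_q$, with each of the kernels $q_*$ and $q$. This gives
\[
 \Phi(X)-\Phi(X_q)=\KL X{X_q}+\beta\,[X_q-X,\,q_*-q]\ge\KL X{X_q}+\chi\ge\KL X{G_q},
\]
where the last step uses \eqref{eq:split} and the fact that the $\chi^2$-divergence dominates the relative entropy. This is the stated inequality. If $\Phi(X_q)=\Phi(X)$, then $X=G_q\in\fs R$, so both values are zero. Lemma~\ref{lem:descent} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pairs}}

\begin{proof}
Let $\fs K:=\conv\{G\otimes G:G\in\fs M\}$. This is a compact convex set of soft laws, and it contains the law \eqref{eq:interleave} almost surely. By Carath\'eodory's theorem, each point of $\fs K$ has the form $\sum_{j\le N}\lambda_jG'_j\otimes G'_j$, where $N$ depends only on the dimension. Choose $u_1,\ldots,u_N\in[0,1]$, with $u_N=1$, such that $\lambda_j=u_j\prod_{i<j}(1-u_i)$. If $|U_j-u_j|\le r$ and $\|G_j-G'_j\|\le r$ for all $j\le N$, then $J$ is within $O(r)$ of the given point. For $r\le1$, this event has probability at least
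\begin{equation}\label{eq:ball}
 r^N\prod_{j\le N}P\{G:\|G-G'_j\|\le r\}>0 .
\end{equation}
So the interleaved prior has support $\fs K$. If $G$ is realizable, then $G\otimes G$ is realizable in two consecutive runs of $Q$. Theorem~\ref{thm:convex} therefore gives convergence.

It remains to identify $\fs R$. Let $J=\sum_j\lambda_jG'_j\otimes G'_j$. Its residual at $hao$ in the second episode, after a first episode $\tau$, is
\begin{equation}\label{eq:pairres}
 \Delta_{\tau hao}(J)=\sum_j\lambda_j\,G'_j(\tau)\,\Delta_{hao}(G'_j).
\end{equation}
Now $\Delta_{hao}(G)$ is a fixed linear combination of the coordinates $G(\tau)$. Taking the same combination of \eqref{eq:pairres} over $\tau$ yields $\sum_j\lambda_j\Delta_{hao}(G'_j)^2$. If $J$ is realizable, this sum of squares vanishes for every $hao$. So every $G'_j$ with $\lambda_j>0$ is realizable. The converse holds by linearity.
\end{proof}

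\subsection{Proof of Theorem~\ref{thm:rate}}

Let $\Pi$ be the nearest-point projection of $\fs H$ onto $\fs C$, and put $\Gamma e:=(\Pi e)^a$. Both maps are $1$-Lipschitz and fix $0$. Laws on $\fs S$ are identified with elements of $\fs H$ as in Section~\ref{sec:rate}.

\begin{lemma}\label{lem:local}
Suppose that the agent remembers $n$ episodes with empirical law $e\in\fs H$. If $n$ is large enough and $\|e\|$ is small enough, then the law $x\in\fs H$ of the next episode satisfies
\[
 x=\Gamma e+O\bigl(\|e\|^{3/2}+\sqrt{\log n/n}\bigr).
\]
The thresholds and the implied constant are deterministic.
\end{lemma}

\begin{proof}
The posterior is proportional to $\exp(n\ell(g))\,w(dg)$, where $\ell(g):=\E_{G_*}[(1+e)\log(1+g)]$. Let $\hat g$ maximize $\ell$ on $\fs K$, and put
\[
 \varepsilon:=(d+1)\frac{\log n}n,\qquad r:=\|e\|+\sqrt\varepsilon,\qquad
 \fs N:=\{g\in\fs K:\ell(g)\ge\ell(\hat g)-\varepsilon\}.
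\]
Since $\ell(\hat g)\ge\ell(0)=0$, the empirical law $Y$ satisfies
\[
 \KL YG\le\KL Y{G_*}+\varepsilon\le\|e\|^2+\varepsilon\qquad\text{for }G\in\fs N .
\]
Pinsker's inequality and the equivalence of norms give $\|g\|=O(r)$ on $\fs N$. In particular $\hat g$ is near $0$, where $\ell$ is uniformly Lipschitz. Applying (R1) to the ball of radius $1/n$ around $\hat g$ shows that the posterior mass outside $\fs N$ is $O(n^d\exp(-n\varepsilon))=O(1/n)$.

For $\|g\|=O(r)$, Taylor expansion gives
\[
 \ell(g)=\varphi(g)+O(r^3),\qquad\varphi(g):=\tfrac12\|e\|^2-\tfrac12\|e-g\|^2 .
\]
Moving such a $g$ by $O(r^2)$ changes $\varphi$ by $O(r^3)$. By (R2), $\fs K$ has a point within $O(r^2)$ of $\Pi e$, so $\ell(\hat g)\ge\varphi(\Pi e)-O(r^3)$. Also by (R2), each $g\in\fs N$ is within $O(r^2)$ of some $c\in\fs C$. Convexity of $\fs C$ gives
\[
 \tfrac12\|c-\Pi e\|^2\le\varphi(\Pi e)-\varphi(c)\le\varepsilon+O(r^3).
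\]
The posterior mean is therefore $b=\Pi e+O(r^{3/2}+\sqrt\varepsilon)$. Finally,
\[
 1+x=\prod_i\frac{1+\E[b|h_ia_i]}{1+\E[b|h_i]}=1+b^a+O(\|b\|^2). \qedhere
\]
\end{proof}

\begin{proof}[Proof of (a) and (b)]
Let $z=z^a$ and $c=\Pi z$. Since $0\in\fs C$, one has $\|c\|^2\le\ip zc=\ip z{c^a}$. Hence
\[
 \|c^a\|^2\le(1-\gamma)\|c\|^2\le(1-\gamma)\|z\|\,\|c^a\|,
\]
which gives
\begin{equation}\label{eq:contract}
 \|\Gamma z\|\le(1-\gamma)\|z\| .
\end{equation}
Let $x_t$ and $z_t$ represent $X_t$ and $\bar X_t$. These laws are realizable, so $z_t=z_t^a$. Almost surely on the event $X_t\to G_*$, Lemma~\ref{lem:local} and \eqref{eq:azuma} give, for large $t$,
\begin{equation}\label{eq:recursion}
 x_{t+1}=\Gamma z_t+\xi_t,\qquad\|\xi_t\|\le K\bigl(\|z_t\|^{3/2}+\sqrt{\log t/t}\bigr).
\end{equation}
So for any $\mu>1-\gamma$ and all large $t$,
\[
 \|x_{t+1}\|\le\frac\mu{n_t}\sum_{s=t-n_t+1}^t\|x_s\|+K\sqrt{\log t/t}.
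\]
Put $b_t:=t^{-\alpha}$ in case (a) and $b_t:=\sqrt{\log(t+1)/t}$ in case (b). The average of $b_s$ over the window, divided by $b_{t+1}$, tends to $1/(1-\alpha)$ in case (a). In case (b) it tends to
\[
 \frac1\rho\int_{1-\rho}^1v^{-1/2}\,dv=\frac2{1+\sqrt{1-\rho}} .
\]
By hypothesis, the limit is less than $1/(1-\gamma)$ in both cases. Choose $\mu$ close to $1-\gamma$. Then there are $\theta<1$, $K'$ and $t_1$ with the following property. For any $A>0$ and $t\ge t_1$, if $\|x_s\|\le Ab_s$ for all $s\le t$, then $\|x_{t+1}\|\le(\theta A+K')b_{t+1}$. Take $A\ge K'/(1-\theta)$ large enough to cover $s\le t_1$. Induction gives $\|x_t\|\le Ab_t$ for all $t$. The claims follow from $\KL{X_t}{G_*}\le\|x_t\|^2$.
\end{proof}

\begin{proof}[Proof of (c)]
Since $\fs C$ is a closed convex cone,
\[
 \ip z{\Pi z}=\|\Pi z\|^2\qquad\text{and}\qquad\|\Pi z\|=\max\{\ip zc:c\in\fs C,\ \|c\|\le1\}.
\]
For $z=z^a\ne0$, put $\psi(z):=\|\Pi z\|/\|z\|$.

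\emph{One step without error.} Suppose that $c:=\Pi z\ne0$, and let $z':=(1-\lambda)z+\lambda\Gamma z$ with $0<\lambda\le\frac12$. From $\|c\|^2=\ip z{c^a}$ one gets $\|c^a\|\ge\psi(z)\|c\|=\psi(z)^2\|z\|$. Therefore
\[
 \|\Pi z'\|\ge\frac{\ip{z'}c}{\|c\|}=(1-\lambda)\|c\|+\lambda\frac{\|c^a\|^2}{\|c\|}
 \ge\psi(z)\bigl((1-\lambda)\|z\|+\lambda\|c^a\|\bigr)\ge\psi(z)\|z'\| .
\]
Taking the inner product of $z'$ with $z$ bounds $\|z'\|$ from below, and \eqref{eq:contract} bounds it from above. In summary,
\begin{equation}\label{eq:step}
 \psi(z')\ge\psi(z),\qquad 1-\lambda\bigl(1-\psi(z)^2\bigr)\le\frac{\|z'\|}{\|z\|}\le1-\lambda\gamma .
\end{equation}

\emph{The starting point.} Fix $0<\delta<\gamma$ with $\gamma+2\delta<\min\{\alpha,\frac12\}$. The infimum that defines $\gamma$ is attained at some $c_*\in\fs C$. Let $z$ be the positive multiple of $c_*^a$ of norm $r$, where $r$ is small. Then $\psi(z)\ge\|c_*^a\|/\|c_*\|=\sqrt{1-\gamma}$.

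For large $t_0$, choose $t_0$ possible episodes whose empirical law is within $O(1/t_0)$ of $z$. The agent begins with these episodes with positive probability. Condition on this event, and redefine
\[
 z_t:=\frac1t\Bigl(t_0z+\sum_{s=t_0+1}^tx_s\Bigr),\qquad t\ge t_0 .
\]
By Azuma's inequality and a union bound, with conditional probability at least $\frac12$ the empirical law is within $K_1\sqrt{\log t/t}$ of $z_t$ for all $t\ge t_0$. Here $K_1$ depends on neither $r$ nor $t_0$. Work on this event. For small $r$ and large $t_0$, Lemma~\ref{lem:local} gives \eqref{eq:recursion} whenever $\|z_t\|\le r$, with $K$ independent of $r$ and $t_0$. Moreover,
\[
 z_{t+1}=\frac{t\,z_t+\Gamma z_t}{t+1}+\frac{\xi_t}{t+1}.
\]

\emph{Control of the errors.} Put $\nu_t:=\|\xi_t\|/\|z_t\|$. The claim is that, for suitable $r$ and $t_0$,
\begin{equation}\label{eq:boot}
 \nu_t\le\delta\qquad\text{and}\qquad\psi(z_t)^2\ge1-\gamma-\delta\qquad\text{for all }t\ge t_0 .
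\end{equation}
Suppose that this holds at all times $t_0\le s<t$. By \eqref{eq:step}, at these times
\[
 1-\frac{\gamma+2\delta}{s+1}\le\frac{\|z_{s+1}\|}{\|z_s\|}\le1-\frac{\gamma-\delta}{s+1}.
\]
So for $t_0\le s\le t$ one has $\|z_s\|\le r$ and
\begin{equation}\label{eq:sandwich}
 r\,(t_0/s)^{\gamma+2\delta}\le\|z_s\|\le2r\,(t_0/s)^{\gamma-\delta}.
\end{equation}
Inserting this in \eqref{eq:recursion} gives
\[
 \nu_s\le\bar\nu_s:=K\Bigl(\sqrt{2r}\,(t_0/s)^{(\gamma-\delta)/2}+r^{-1}(s/t_0)^{\gamma+2\delta}\sqrt{\log s/s}\Bigr).
\]
Because $\delta<\gamma$ and $\gamma+2\delta<\frac12$, both $\sup_{s\ge t_0}\bar\nu_s$ and $\sum_{s\ge t_0}\bar\nu_s/s$ are $O(\sqrt r+r^{-1}\sqrt{\log t_0/t_0})$. They can be made arbitrarily small by choosing first $r$ and then $t_0$.

Since $\Pi$ is $1$-Lipschitz, $|\psi(z'+v)-\psi(z')|\le2\|v\|/\|z'\|$. Together with \eqref{eq:step}, this gives $\psi(z_{s+1})\ge\psi(z_s)-4\nu_s/(s+1)$. Hence
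\[
 \psi(z_t)\ge\sqrt{1-\gamma}-4\sum_{s\ge t_0}\bar\nu_s/s .
\]
For a choice of $r$ and $t_0$ that does not depend on $t$, this proves \eqref{eq:boot} at time $t$ and completes the induction.

Thus \eqref{eq:sandwich} holds at all times. From $\psi(z_t)^2\|z_t\|\le\|\Gamma z_t\|\le\|z_t\|$ and \eqref{eq:boot},
\[
 (1-\gamma-2\delta)\|z_t\|\le\|x_{t+1}\|\le(1+\delta)\|z_t\| .
\]
So $X_t\to G_*$. By Pinsker's inequality, $\KL{X_t}{G_*}$ is eventually at least a positive multiple of $t^{-2(\gamma+2\delta)}$, which exceeds $t^{-2\alpha}$ for large $t$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
The interleaved class satisfies (R1) by \eqref{eq:ball}, and it satisfies (R2) because it is convex. By Theorems~\ref{thm:pairs} and~\ref{thm:rate}(b), it suffices to show that its observed share is positive.

Write $\Delta(G)$ for the vector of residuals. By \eqref{eq:residual}, $\|\Delta(G)\|$ and $\|g^o\|$ agree up to constant factors. So the linear map $\Delta$ is injective on the tangent space of $\fs M$ at $G_*$. Second-order Taylor expansion then gives a linear map $\Lambda$ such that
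\[
 G\otimes G-G_*\otimes G_*=\Lambda\Delta(G)+O\bigl(\|\Delta(G)\|^2\bigr)
\]
for $G\in\fs M$ near $G_*$. Away from $G_*$, compactness bounds $\|\Delta(G)\|$ from below, so the estimate holds on all of $\fs M$. For $J=\sum_j\lambda_jG'_j\otimes G'_j$ it follows that
\[
 \|J-G_*\otimes G_*\|=O\Bigl(\Bigl\|\sum_j\lambda_j\Delta(G'_j)\Bigr\|+\sum_j\lambda_j\|\Delta(G'_j)\|^2\Bigr).
\]
The first sum is obtained by adding \eqref{eq:pairres} over $\tau$. The second is a fixed linear combination of the numbers \eqref{eq:pairres}, as in the proof of Theorem~\ref{thm:pairs}. Both are therefore $O(\|\Delta(J)\|)$. By \eqref{eq:residual} for the doubled episode, the bound $\|J-G_*\otimes G_*\|=O(\|\Delta(J)\|)$ says that the observed share is positive.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Berk(1966)]{Berk66}
R.~H. Berk. Limiting behavior of posterior distributions when the model is incorrect. \emph{Annals of Mathematical Statistics}, 37:51--58, 1966.

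\bibitem[Bertrand et~al.(2024)]{Bertrand24}
Q.~Bertrand, A.~J. Bose, A.~Duplessis, M.~Jiralerspong, and G.~Gidel. On the stability of iterative retraining of generative models on their own data. In \emph{ICLR}, 2024.

\bibitem[Blackwell and MacQueen(1973)]{BM73}
D.~Blackwell and J.~B. MacQueen. Ferguson distributions via P\'olya urn schemes. \emph{Annals of Statistics}, 1:353--355, 1973.

\bibitem[Csisz\'ar and Mat\'u\v{s}(2003)]{CM03}
I.~Csisz\'ar and F.~Mat\'u\v{s}. Information projections revisited. \emph{IEEE Transactions on Information Theory}, 49:1474--1490, 2003.

\bibitem[Csisz\'ar and Tusn\'ady(1984)]{CT84}
I.~Csisz\'ar and G.~Tusn\'ady. Information geometry and alternating minimization procedures. \emph{Statistics and Decisions}, Supplement 1:205--237, 1984.

\bibitem[Dempster et~al.(1977)]{DLR77}
A.~P. Dempster, N.~M. Laird, and D.~B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{Journal of the Royal Statistical Society B}, 39:1--38, 1977.

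\bibitem[Esponda et~al.(2021)]{EPY21}
I.~Esponda, D.~Pouzo, and Y.~Yamamoto. Asymptotic behavior of Bayesian learners with misspecified models. \emph{Journal of Economic Theory}, 195:105260, 2021.

\bibitem[Freedman(1965)]{Freedman65}
D.~A. Freedman. Bernard Friedman's urn. \emph{Annals of Mathematical Statistics}, 36:956--970, 1965.

\bibitem[Gr\"unwald and van Ommen(2017)]{GvO17}
P.~Gr\"unwald and T.~van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. \emph{Bayesian Analysis}, 12:1069--1103, 2017.

\bibitem[Johnson et~al.(2024)]{Johnson24}
D.~D. Johnson, D.~Tarlow, D.~Duvenaud, and C.~J. Maddison. Experts don't cheat: Learning what you don't know by predicting pairs. In \emph{ICML}, 2024. arXiv:2402.08733.

\bibitem[Lampinen et~al.(2023)]{Lampinen23}
A.~K. Lampinen, S.~C.~Y. Chan, I.~Dasgupta, A.~J. Nam, and J.~X. Wang. Passive learning of active causal strategies in agents and language models. In \emph{NeurIPS}, 2023.

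\bibitem[Leike et~al.(2016)]{Leike16}
J.~Leike, T.~Lattimore, L.~Orseau, and M.~Hutter. Thompson sampling is asymptotically optimal in general environments. In \emph{UAI}, 2016. arXiv:1602.07905.

\bibitem[Li(1999)]{Li99}
J.~Q. Li. \emph{Estimation of Mixture Models}. PhD thesis, Yale University, 1999.

\bibitem[Milgrom and Roberts(1991)]{MR91}
P.~Milgrom and J.~Roberts. Adaptive and sophisticated learning in normal form games. \emph{Games and Economic Behavior}, 3:82--100, 1991.

\bibitem[Ortega and Braun(2010)]{OB10}
P.~A. Ortega and D.~A. Braun. A minimum relative entropy principle for learning and acting. \emph{Journal of Artificial Intelligence Research}, 38:475--511, 2010.

\bibitem[Ortega and Braun(2013)]{OB13}
P.~A. Ortega and D.~A. Braun. Thermodynamics as a theory of decision-making with information-processing costs. \emph{Proceedings of the Royal Society A}, 469:20120683, 2013.

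\bibitem[Ortega et~al.(2021)]{Ortega21}
P.~A. Ortega, M.~Kunesch, G.~Del\'etang, T.~Genewein, J.~Grau-Moya, et~al. Shaking the foundations: Delusions in sequence models for interaction and control. arXiv:2110.10819, 2021.

\bibitem[Sethuraman(1994)]{Sethuraman94}
J.~Sethuraman. A constructive definition of Dirichlet priors. \emph{Statistica Sinica}, 4:639--650, 1994.

\bibitem[Swamy et~al.(2022)]{Swamy22}
G.~Swamy, S.~Choudhury, J.~A. Bagnell, and Z.~S. Wu. Sequence model imitation learning with unobserved contexts. In \emph{NeurIPS}, 2022. arXiv:2208.02225.

\bibitem[Vandermeulen and Scott(2019)]{VS19}
R.~A. Vandermeulen and C.~D. Scott. An operator theoretic approach to nonparametric mixture models. \emph{Annals of Statistics}, 47:2704--2733, 2019.

\bibitem[Vuorio et~al.(2024)]{Vuorio24}
R.~Vuorio, P.~de~Haan, J.~Brehmer, H.~Ackermann, D.~Dijkman, and T.~Cohen. Deconfounding imitation learning with variational inference. \emph{Transactions on Machine Learning Research}, 2024. arXiv:2211.02667.

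\bibitem[Ziebart et~al.(2010)]{Ziebart10}
B.~D. Ziebart, J.~A. Bagnell, and A.~K. Dey. Modeling interaction via the principle of maximum causal entropy. In \emph{ICML}, 2010.

\end{thebibliography}

\end{document}
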